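# Perceptrons with correlated patterns: a short proof of the replica symmetric formula

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shinzato and Kabashima used the replica method to compute the Gardner volume of a perceptron whose pattern matrix has a prescribed spectrum and random singular vectors. We prove their replica symmetric formula for log-concave priors and constraints, hard constraints included, at any pattern ratio for which the saddle point exists. The proof is a conditional second moment argument in which a single one-dimensional inequality controls all overlaps. For spherical weights and rank ratio $c$, the formula is shown to hold throughout $\alpha<2c$, and the capacity $\alpha_c=2c$ is obtained from a bijection.

## 1. Introduction

The volume of weights compatible with random examples is a basic quantity in the statistical mechanics of learning [2]. Shinzato and Kabashima [1] studied it for correlated patterns. Their main result is a replica symmetric (RS) formula in which the correlations enter through the spectrum of the pattern matrix. From it they deduced that the spherical perceptron has capacity $2c$, where $c$ is the rank per weight. Both derivations are heuristic.

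For independent patterns, Gardner's formula was proved by the cavity method [4, 5]. A recent treatment of smooth concave potentials uses interpolation and overlap synchronization [6]. For a prescribed spectrum, the closest rigorous result is [7], which treats spherical weights and bounded continuous potentials by probability cascades, synchronization, and Hamilton–Jacobi and cavity arguments. It needs no concavity, but its answer is an optimization over matrix paths rather than the RS formula, and its main theorem excludes hard constraints. Convex ground states are treated in [8]. Related orthogonally invariant models have been solved at high temperature by conditional moments [9] and by dynamical mean-field theory [10].

We follow Bolthausen's plan of computing two moments conditionally on an approximate solution of the Thouless–Anderson–Palmer (TAP) equations [11], as in [9, 12]. The hard part of that plan is usually a global optimization over overlaps. Our contribution is to remove it. After centering, the volume is an explicit factor times an integral $\int\nu\bar\nu/\gamma$, where $\gamma$ is standard Gaussian. For a set $\mathcal C$ of configurations with given overlaps we show, roughly, that
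$$\nu(\mathcal C)\le\gamma(\mathcal C)^{a},\qquad \bar\nu(\mathcal C)\le\gamma(\mathcal C)^{1-a}.$$
No overlap can therefore contribute an exponentially large term. The proof uses no interpolation, cavity equations, cascades or spherical integrals, and it does not require uniqueness of the saddle point.

Some restriction on the prior is necessary. For binary weights the entropy is either nonnegative or $-\infty$, whereas the RS entropy found in [1] crosses zero. We assume log-concavity, which covers the spherical perceptron, and we prove nothing about binary weights.

Section 2 states the theorem and section 3 proves it. Section 4 treats two examples and the capacity, and section 5 is a summary. The appendix translates our variables into those of [1].

## 2. Problem definition

Let $X=U^{\mathrm T}DV$ be a $p\times N$ matrix, where $D$ is rectangular diagonal and $U,V$ are independent Haar orthogonal matrices. Let $p/N\to\alpha\in(0,\infty)$, and let the labels $y_\mu=\pm1$ be independent and uniform. The Gardner volume is
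$$\mathcal V=\int dw\,\prod_{i=1}^N P(w_i)\prod_{\mu=1}^p\mathcal I\big(y_\mu\,|\,(Xw)_\mu\big).$$
We make two assumptions.

- **(A1)** The eigenvalues $\lambda_1,\dots,\lambda_N$ of $D^{\mathrm T}D$ are uniformly bounded, and their empirical law converges to some $\rho\ne\delta_0$. Averages over $\rho$ are written $\langle\cdot\rangle$.
- **(A2)** $P$ is a log-concave probability density with $\int e^{tw^2}P(w)\,dw<\infty$ for some $t>0$. The functions $\mathcal I(\pm1|\cdot)$ are log-concave, take values in $[0,1]$, and are not almost everywhere zero.

We call the weights block 1 and the potentials $Xw$ block 2. Put $(n_1,n_2)=(N,p)$, $(\alpha_1,\alpha_2)=(1,\alpha)$, $f_1=P$ and $f_2=\mathcal I(y|\cdot)$. For parameters $a_j,\bar a_j>0$ and $b_j,\bar b_j\ge0$, define
$$\phi_j(h)=\ln\int f_j(x)e^{-a_jx^2/2+hx}dx,\qquad m_j=\phi_j',\qquad \chi_j=\frac1{a_j+\bar a_j},\qquad \ell=\bar a_1+\bar a_2\lambda .$$
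The RS free energy is
$$\Psi=\sum_{j}\alpha_j\Big[\mathbb E\phi_j(h)-\tfrac12\ln(2\pi\chi_j)-\tfrac12\chi_j(b_j+\bar b_j)\Big]+\frac12\Big\langle\ln\frac{2\pi}{\ell}+\frac{\bar b_1+\bar b_2\lambda}{\ell}\Big\rangle,\tag{1}$$
where $\mathbb E$ averages over $h\sim\mathcal N(0,b_j)$ and a uniform label $y$. This is the formula of [1], written in the symmetric form used by Opper and Winther [13]; see the appendix. Its saddle point equations are, for $j=1,2$,
$$\mathbb Em_j'(h)=\chi_j=\frac1{\alpha_j}\Big\langle\frac{\lambda^{j-1}}{\ell}\Big\rangle,\qquad
\mathbb Em_j(h)^2=\chi_j^2(b_j+\bar b_j)=\frac1{\alpha_j}\Big\langle\frac{\lambda^{j-1}(\bar b_1+\bar b_2\lambda)}{\ell^2}\Big\rangle.\tag{2}$$

**Theorem 1.** *Assume (A1) and (A2). At any solution of (2) with $a_j,\bar a_j>0$ and $b_j,\bar b_j\ge0$,*
$$\frac1N\ln\mathcal V\longrightarrow\Psi\quad\text{in probability.}$$

Convergence in mean cannot be expected, since hard constraints may give $\mathcal V=0$ with positive probability.

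## 3. Analysis

### 3.1. Normalization and standard tools

Divide the coordinates of block $j$ by $\sqrt{\chi_j}$, keeping $P$ normalized, and multiply $a_j,\bar a_j,b_j,\bar b_j$ by $\chi_j$. This replaces $X$ by $\sqrt{\chi_1/\chi_2}\,X$ and preserves $\mathcal V$, $\Psi$ and (2). We may therefore assume
$$a_j+\bar a_j=1.$$

Let $n=N+p$. Write $a,\bar a,b,\bar b$ for the diagonal $n\times n$ matrices taking these values on the two blocks, and $\operatorname{tr}_j$ for the trace over block $j$. Let $f$ be the product of the $n$ factors $P$ and $\mathcal I$. Let $L=\{(w,Xw)\}$, equipped with the measure $dw$, so that $\mathcal V=\int_Lf$. The matrix $O=\operatorname{diag}(V,U)$ maps $L$ onto $L_0=\{(w,Dw)\}$.

Set $B=\binom{I_N}{D}$, $M=B(B^{\mathrm T}\bar aB)^{-1}B^{\mathrm T}$ and $K=M-I$. The spectral equations in (2), together with $M\bar aM=M$, give
$$\frac{\operatorname{tr}_jK}{n_j}\to0,\qquad\frac{\operatorname{tr}_jK\bar bK}{n_j}\to b_j,\qquad\frac{\operatorname{tr}_jK\bar aK}{n_j}\to a_j.\tag{3}$$

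A density $\mu$ on $\mathbb R$ is *$a$-strongly log-concave* if $\mu(x)e^{ax^2/2}$ is log-concave. We use the following standard facts. Here and below, $C$ denotes constants independent of $N$, and "whp" means with probability tending to one.

- Marginals of log-concave functions are log-concave. An $a$-strongly log-concave density has variance at most $1/a$ and fourth central moment at most $C/a^2$. The convolution of $s^{-1}$- and $t^{-1}$-strongly log-concave densities is $(s+t)^{-1}$-strongly log-concave [14].
- Let $F$ be 1-Lipschitz, in the Hilbert–Schmidt metric, on a product of special orthogonal groups whose matrix sizes are of order $N$. Under Haar measure, $\mathbb P(|F-\mathbb EF|>t)\le2e^{-Nt^2/C}$ [15].
- Every central section of a unit cube has volume at least one [16].

### 3.2. An inequality for strongly log-concave densities

**Lemma 2.** *Let $\mu=e^{-W}$ be a probability density on $\mathbb R$ with $0<a\le W''\le C$, mean zero and variance $v$. If $\gamma$ and $\gamma_*$ are the densities of $\mathcal N(0,1)$ and $\mathcal N(\beta,Q)$, then*
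$$A:=\int(\gamma_*/\gamma)^a\,d\mu\le Q^{a(v-1)/2}.$$

We refine Talagrand's transport argument [17] by inserting a Stein kernel. The inequality is in the spirit of the B-inequality [18], but requires no symmetry.

*Proof.* All expectations are under $\mu$. Let $T$ be the increasing map sending $\mu$ to $A^{-1}(\gamma_*/\gamma)^a\mu$. The change of variables formula reads
$$\ln A=a\ln\frac{\gamma_*}{\gamma}(T)-W(T)+W(x)+\ln T'.$$
We have $W(T)-W(x)\ge W'(x)(T-x)+a(T-x)^2/2$, and integration by parts gives $\mathbb E[W'(x)(T-x)]=\mathbb E[T'-1]$. With $\psi(s)=s-1-\ln s\ge0$, averaging yields
$$\ln A\le a\,\mathbb E\Big[-\frac{\ln Q}2-\frac{(T-\beta)^2}{2Q}+xT-\frac{x^2}2\Big]-\mathbb E\psi(T').\tag{4}$$

Let $\tau(x)=\mu(x)^{-1}\int_x^\infty u\,\mu(u)\,du\ge0$. The function $W'(u)-au$ is nondecreasing and has mean zero, so
$$(1-a\tau(x))\mu(x)=\int_x^\infty(W'(u)-au)\mu(u)\,du\ge0 .$$
Thus $a\tau\le1$. Integration by parts gives $\mathbb E\tau=v$ and $\mathbb E[\tau T']=\mathbb E[xT]=:vr$. By the Jensen and Cauchy–Schwarz inequalities,
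$$\mathbb E\psi(T')\ge a\,\mathbb E[\tau\psi(T')]\ge av\,\psi(r),\qquad \mathbb E(T-\beta)^2\ge vr^2 .$$
Inserting these bounds in (4),
$$\frac{\ln A}a\le-\frac{\ln Q}2+\frac v2\Big(1-\frac{r^2}Q+\ln r^2\Big)=\frac{v-1}2\ln Q-\frac v2\,\psi\Big(\frac{r^2}Q\Big).\qquad\square$$

### 3.3. The first two moments

From now on $\gamma$ is the standard Gaussian density on $\mathbb R^n$. Fix $\varepsilon\in(0,1)$ and $R>\sqrt{1+\alpha}$. For each $N$, suppose we are given the following.

- A centered product density $\nu=\prod_ie^{-W_i(x_i)}$ such that, in block $j$, we have $a_j\le W_i''\le1/\varepsilon$ and the variances $v_i$ sum to $n_j+o(N)$.
- A block-diagonal orthogonal matrix $O_0$. Let $\bar\nu$ be the Gaussian probability measure on $O_0^{\mathrm T}L_0$ with density proportional to $e^{-x\cdot\bar ax/2}$.
- Subspaces $E_j\subset\mathbb R^{n_j}$ of fixed dimension. Let $H$ be Haar distributed on $G=SO(E_1^\perp)\times SO(E_2^\perp)$, acting trivially on the $E_j$.

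**Proposition 3.** *The random variable*
$$J=\int_{|x|\le R\sqrt N}\frac\nu\gamma(H^{\mathrm T}x)\,\bar\nu(dx)$$
*satisfies $N^{-1}\ln J\to0$ in probability.*

*Proof.* We estimate $\mathbb EJ^d$ for $d=1,2$. The symbols $\nu,\bar\nu,\gamma$ also denote their $d$-fold products, which are measures on $n\times d$ matrices.

*Step 1: two exponential bounds.* Let $\gamma_*$ be a Gaussian law with independent rows, arbitrary means, and a fixed $d\times d$ row covariance $Q_j\succ0$ in block $j$. Let $\theta_j$ be the contribution of block $j$ to $\ln(\gamma_*/\gamma)$. We claim that
$$\int e^{a_1\theta_1+a_2\theta_2}\,d\nu\le e^{o(N)},\qquad\int e^{\bar a_1\theta_1+\bar a_2\theta_2}\,d\bar\nu\le e^{o(N)}.\tag{5}$$

For the first bound, apply Lemma 2 to each row. When $d=2$, apply it first to the conditional law of the second entry and then to the law of the first. The two variances multiply to $\det Q_j$, so row $i$ contributes at most $(\det Q_j)^{a_j(v_i-1)/2}$. The exponents sum to $o(N)$ over each block.

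The second integral is proportional to the integral of a Gaussian function over a subspace, so it is largest when the means vanish. In that case it equals
$$\prod_j(\det Q_j)^{-\bar a_jn_j/2}\prod_{l=1}^N\det\big(t_lQ_1^{-1}+(1-t_l)Q_2^{-1}\big)^{-1/2},\qquad t_l=\frac{\bar a_1}{\bar a_1+\bar a_2\lambda_l}.$$
By (2), $\sum t_l=\bar a_1n_1+o(N)$ and $\sum(1-t_l)=\bar a_2n_2+o(N)$. Concavity of $\ln\det$ now gives (5).

*Step 2: cells.* Since $W_i'$ has mean zero and is $\varepsilon^{-1}$-Lipschitz, $|W_i'(x)|\le(|x|+\sqrt{v_i})/\varepsilon$. Also $e^{-W_i}\le(2\pi\varepsilon)^{-1/2}$. Hence, on any ball of radius $O(\sqrt N)$ about the origin,
$$\ln(\nu/\gamma)\le CN,\qquad|\nabla\ln(\nu/\gamma)|\le C\sqrt N.\tag{6}$$

Let $s(x)$ list, for each block, two pieces of data: the coordinates in $E_j$ of the columns of $x/\sqrt{n_j}$, and the Gram matrix $Q_j$ of their projections on $E_j^\perp$. On the domain of integration, $s(x)$ stays in a fixed finite-dimensional compact set. For $s$ in this set, consider the $G$-invariant *cell*
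$$\mathcal C=\{x:|s(x)-s|<\eta\}.$$
Write $\omega$ for any quantity that tends to zero with $\eta$, for fixed $s$ and uniformly in large $N$.

The group $G$ is transitive on orthonormal $d$-frames in each $E_j^\perp$, and $Q\mapsto Q^{1/2}$ is continuous. So any point of $\mathcal C$ can be rotated to within $\omega\sqrt N$ of any other. By (6), the function $\mathbb E_H(\nu/\gamma)(H^{\mathrm T}x)$ is constant on $\mathcal C$ up to a factor $e^{\omega N}$. Its $\gamma$-average over $\mathcal C$ is $\nu(\mathcal C)/\gamma(\mathcal C)$. Therefore
$$\int_{\mathcal C}\mathbb E_H\frac\nu\gamma(H^{\mathrm T}x)\,\bar\nu(dx)=e^{\pm\omega N}\,\frac{\nu(\mathcal C)\,\bar\nu(\mathcal C)}{\gamma(\mathcal C)}.\tag{7}$$

*Step 3: upper bound.* Suppose first that both Gram matrices in $s$ are nonsingular. Take $\gamma_*$ with row covariances $Q_j$ and with the mean in $E_1\oplus E_2$ specified by $s$. Then $\gamma_*(\mathcal C)\to1$. Moreover, $\theta_j/n_j$ is a continuous function of $s(x)$, so $\theta_j=\theta_j^0\pm\omega N$ on $\mathcal C$ for some constants $\theta_j^0$. By (5) and Markov's inequality,
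$$\nu(\mathcal C)\le e^{-\sum a_j\theta^0_j+\omega N},\qquad\bar\nu(\mathcal C)\le e^{-\sum\bar a_j\theta^0_j+\omega N},\qquad\gamma(\mathcal C)\ge e^{-\sum\theta^0_j-\omega N}.$$
Since $a_j+\bar a_j=1$, the quantity (7) is at most $e^{\omega N}$.

If some $Q_j$ is singular, use the covariances $Q_j+\eta I$ instead. On $\mathcal C$ we then have $\theta_j/n_j\ge-\frac12\ln\det(Q_j+\eta I)-C$, with $C$ independent of $\eta$. By (5), $\bar\nu(\mathcal C)$ decays at an arbitrarily large exponential rate once $\eta$ is small. By (6), the cell contributes at most $1$.

For any $\delta>0$, each $s$ thus has a cell contributing at most $e^{\delta N}$. Finitely many of these cells cover the domain, so $\mathbb EJ^d\le e^{o(N)}$.

*Step 4: lower bound.* Take $d=1$ and the cell centered at zero projections and $Q_1=Q_2=1$. For small $\eta$ it lies in the ball of radius $R\sqrt N$. Both $\nu$ and $\bar\nu$ are centered, with bounded covariance and block traces $n_j+o(N)$. Under both, the squared block norms have variance $O(N)$. Hence $\nu(\mathcal C)\to1$ and $\bar\nu(\mathcal C)\to1$, and (7) gives $\mathbb EJ\ge e^{-o(N)}$.

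The Paley–Zygmund inequality now shows that $J\ge e^{-o(N)}$ with probability at least $e^{-o(N)}$. By (6), $N^{-1}\ln J$ is a $C$-Lipschitz function of $H$. It therefore deviates from its mean by more than $\delta$ with probability at most $2e^{-\delta^2N/C}$, which forces the mean to be at least $-o(1)$. By Jensen's inequality the mean is at most $o(1)$. $\square$

### 3.4. An approximate solution of the TAP equations

Let $g(h)=m_j(h)-h$, applied coordinatewise with the appropriate block and label. The derivative $m_j'$ is the variance of an $a_j$-strongly log-concave density, so $0<m_j'\le1/a_j$. For $h\sim\mathcal N(0,b_j)$, equations (2) and Gaussian integration by parts give
$$\mathbb Eg'=0,\qquad\mathbb Eg^2=\bar b_j,\qquad\mathbb Eg'^2=\mathbb Em_j'^2-1<\bar a_j/a_j.\tag{8}$$
The inequality is strict because $\mathbb Em_j'=1$ rules out $m_j'=1/a_j$ almost surely.

**Lemma 4.** *For each $\delta>0$ there are, on an enlarged probability space, vectors $h\sim\mathcal N(0,b)$ and $k\sim\mathcal N(0,\bar b)$, independent of the labels, such that whp*
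$$|Og(h)-k|\le\delta\sqrt N,\qquad|Oh-Kk|\le\delta\sqrt N.\tag{9}$$
*Given a suitable $\sigma$-field $\mathcal F$ determining $h$, $k$ and the labels, $O$ has the law of $O_0H$, with $O_0$ and $H$ as in section 3.3.*

The proof uses the conditioning argument of vector approximate message passing [19].

*Proof.* Write $\approx$ for equality up to a vector of norm $o(\sqrt N)$ in probability. Draw $h^0\sim\mathcal N(0,b)$ independently. We construct $k^0,h^1,k^1,\dots$ so that
$$Og(h^t)\approx k^t,\qquad Oh^{t+1}\approx Kk^t.\tag{10}$$
Each coordinate will carry a centered Gaussian sequence whose law depends only on the block. These sequences will be independent of each other and of the labels.

For vectors already constructed, the law of large numbers shows that in each block the normalized inner products within each family $\{g(h^s)\}$, $\{h^s\}$, $\{k^s\}$, $\{Kk^s\}$ have deterministic limits. In addition, in each block,
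$$g(h^s)\cdot h^{s'}=o(N),\qquad k^s\cdot Kk^{s'}=o(N),\tag{11}$$
because $\mathbb Eg'=0$ and $\operatorname{tr}_jK=o(N)$.

To construct $k^t$ in block $j$, choose constants $c_s$ such that $r=g(h^t)-\sum_{s<t}c_sg(h^s)$ is asymptotically orthogonal to the earlier $g(h^s)$. Let $\sigma^2=\lim|r|^2/n_j$. If $\sigma=0$, reveal nothing and put $k^t=\sum c_sk^s$.

If $\sigma>0$, reveal $Or$. Let $E_j$ be the subspace on which $O$ was known before this step. It is spanned by earlier residuals and preimages of earlier residuals. These have norms of order $\sqrt N$, and by (10) and (11) they are asymptotically orthogonal to each other and to $r$. So the projection of $r$ on $E_j$ is $\approx0$. Given the past, $O$ is a uniform isometry from $E_j^\perp$ to $(OE_j)^\perp$. We can therefore couple $Or\approx\sigma z$, with $z$ standard Gaussian and independent of the past. Put $k^t=\sum c_sk^s+\sigma z$.

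Construct $h^{t+1}$ in the same way, using $O^{\mathrm T}$ and the family $\{Kk^s\}$. Since $O$ preserves block norms, (3) and (8) show inductively that $k^t\sim\mathcal N(0,\bar b)$ and $h^{t+1}\sim\mathcal N(0,b)$.

Let $e_j^t$ and $\bar e_j^t$ be the variances of the coordinates of $h^{t+1}-h^t$ and $k^{t+1}-k^t$ in block $j$. Expand $g$ in Hermite polynomials and use $1-u^l\le l(1-u)$ for $|u|\le1$. This gives $\bar e_j^t\le(\mathbb Eg'^2)\,e_j^t$. By (10), the last limit in (3), and (8),
$$\sum_j\alpha_j\bar a_j\,e_j^{t+1}=\sum_j\alpha_ja_j\,\bar e_j^t\le\kappa\sum_j\alpha_j\bar a_j\,e_j^t$$
for a constant $\kappa<1$. Hence $(h,k)=(h^t,k^t)$ satisfies (9) for a large fixed $t$. Let $\mathcal F$ contain everything drawn or revealed, together with $\det U$ and $\det V$. $\square$

Put $m=h+g(h)$ and $\bar m=O^{\mathrm T}Mk\in L$. Then (9) gives, whp,
$$|m-\bar m|\le2\delta\sqrt N,\qquad|h+O^{\mathrm T}k-m|\le\delta\sqrt N.\tag{12}$$

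### 3.5. Stability of the volume under translation

The next lemma allows us to smooth the hard constraints. Define $\mathcal V(e)=\int_Lf(x+e)$, so that $\mathcal V(0)=\mathcal V$.

**Lemma 5.** *There are $r,C>0$ such that whp, for all $|e|\le r\sqrt N$,*
$$\ln\mathcal V(e)\ge-CN,\qquad|\ln\mathcal V(e)-\ln\mathcal V|\le C\sqrt N\,|e|.$$

*Proof.* We first prove an estimate of Kashin type [20]: for some constant $C_0$, whp,
$$\operatorname{dist}_\infty(x,L)\le C_0N^{-1/2}\operatorname{dist}_2(x,L)\quad\text{for all }x.\tag{13}$$
By duality, it suffices to find $\beta>0$ such that $L^\perp$ contains no unit vector with $|u|_1\le\beta\sqrt N$.

Such a vector has at most $\beta N$ coordinates of modulus above $N^{-1/2}$, and its remaining coordinates have squared norm at most $\beta$. These vectors therefore have a $4\sqrt\beta$-net of unit vectors of size $e^{o_\beta(1)N}$, where $o_\beta(1)\to0$ with $\beta$. For a fixed unit vector $u$, the norm of its projection on $L$ is a 1-Lipschitz function of $O$. Its mean square is a convex combination of the two normalized block traces of the projection onto $L_0$, and these are bounded below by (A1). By concentration, the norm exceeds a positive constant except with probability $2e^{-N/C}$. A union bound with $\beta$ small proves (13).

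Each coordinate of $m$ is the mean of a tilted factor of $f$. It therefore lies in the interior of that factor's support, and its law does not depend on $\delta$. Move each coordinate to the nearest point that is at distance at least $2\eta$ from the complement of the support and has modulus at most $R_\eta$. Call the result $m^\eta$.

The first condition moves a coordinate by at most $2\eta$, and does so with probability tending to zero with $\eta$. The effect of the second is negligible if $R_\eta$ is large enough. Hence $|m-m^\eta|\le o(\eta)\sqrt N$ whp. Also, $f\ge e^{-C_\eta N}$ on the cube $m^\eta+[-\eta,\eta]^n$.

Fix $\eta$ small, and then $\delta$ and $r$ small. By (12) and (13), for every $|e|\le r\sqrt N$ there is $x_0\in L$ with $|x_0+e-m^\eta|_\infty\le\eta/2$. The set $L\cap[-\eta/2,\eta/2]^n$ has Euclidean volume at least $\eta^N$, and the Jacobian of $w\mapsto(w,Xw)$ is at most $e^{CN}$. Integrating over the translate of this set by $x_0$ gives $\mathcal V(e)\ge e^{-CN}$.

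Finally, $\ln\mathcal V(e)$ is concave and nonpositive. Concavity along the ray through $e$ gives
$$\ln\mathcal V(e)-\ln\mathcal V\ge-C\sqrt N|e|/r.$$
The reverse bound follows from $\ln\mathcal V(e)+\ln\mathcal V(-e)\le2\ln\mathcal V$. $\square$

### 3.6. Proof of Theorem 1

Fix the constants of Lemma 5. We choose $R$ large, and then $\varepsilon$ and $\delta$ small. Take $h,k$ from Lemma 4 and set
$$Z=\int f(x)\,e^{-x\cdot ax/2+h\cdot x}dx,\qquad\bar Z=\int_Le^{-x\cdot\bar ax/2+k\cdot Ox},\qquad Z_0=(2\pi)^{n/2}e^{|m|^2/2}.$$
Here $\ln Z$ and $|m|^2$ are sums of independent terms, and
$$2\ln\bar Z=\sum_l\ln\frac{2\pi}{\ell(\lambda_l)}+k\cdot Mk .$$
The law of large numbers therefore gives
$$N^{-1}\ln(Z\bar Z/Z_0)\to\Psi.\tag{14}$$

The probability measures normalized by $Z$ and $\bar Z$ have means $m$ and $\bar m$. Let $x'$ be a sample from the first, and let $\xi\sim\mathcal N(0,\varepsilon I)$ be independent. Let $\nu$ be the density of $\sqrt{1-\varepsilon}\,(x'-m)+\xi$.

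This $\nu$ meets the hypotheses of section 3.3. Indeed, $W_i''\le1/\varepsilon$ holds for any convolution with $\mathcal N(0,\varepsilon)$, and $W_i''\ge[(1-\varepsilon)/a_j+\varepsilon]^{-1}\ge a_j$. The variances $(1-\varepsilon)m_j'(h_i)+\varepsilon$ have block averages tending to $1$ in probability. Proposition 3, applied conditionally on $\mathcal F$, gives
$$J=\frac1{\bar Z}\int_{x\in L,\ |x|\le R\sqrt N}\frac{\nu(x)}{\gamma(x)}\,e^{-(\bar m+x)\cdot\bar a(\bar m+x)/2+k\cdot O(\bar m+x)}=e^{o(N)}\tag{15}$$
in probability. In this integral,
$$\nu(x)=\frac{(1-\varepsilon)^{-n/2}}Z\,\mathbb E_\xi\Big[f(u)\,e^{-u\cdot au/2+h\cdot u}\Big],\qquad u=m+\frac{x-\xi}{\sqrt{1-\varepsilon}}.$$

The event $|\xi|>\varepsilon^{1/4}\sqrt N$ contributes at most $(2\pi\varepsilon)^{-n/2}e^{-N/(2\sqrt\varepsilon)}$ to $\nu(x)$. For small $\varepsilon$ it thus contributes at most $e^{-N}$ to $J$, and we discard it.

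Put $\zeta=\delta+\varepsilon^{1/4}$. In what follows, implied constants may depend on $R$ but not on $\delta$ or $\varepsilon$. Whp, $h$, $k$ and $m$ have norms $O(\sqrt N)$, and both $u$ and $\bar m+x$ equal $m+x+O(\zeta\sqrt N)$. By (12) and $a+\bar a=I$, the exponents in the integrand of (15) add up to
$$-\tfrac12|m+x|^2+m\cdot(m+x)+\tfrac12|x|^2+O(\zeta N)=\tfrac12|m|^2+O(\zeta N).$$
Consequently,
$$e^{o(N)}=e^{O(\zeta N)}\,\frac{Z_0}{Z\bar Z}\;\mathbb E_\xi\Big[\mathbf 1_{|\xi|\le\varepsilon^{1/4}\sqrt N}\int_{x\in L,\ |x|\le R\sqrt N}f(u)\Big].\tag{16}$$

Without the restriction on $|x|$, the inner integral equals $(1-\varepsilon)^{N/2}\mathcal V(e)$, where $e=m-\bar m-\xi/\sqrt{1-\varepsilon}$ has norm $O(\zeta\sqrt N)$. If $x\in L$ and $|x|>R\sqrt N$, the first block of $u$ has norm at least $(R/C-C)\sqrt N$, because $\|X\|$ is bounded. By the tail assumption in (A2) and the bound $\mathcal V(e)\ge e^{-CN}$, this region carries at most half of the integral once $R$ is large. The choice of $R$ does not depend on $\delta$ or $\varepsilon$.

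Lemma 5 now shows that the expectation in (16) equals $\mathcal V\,e^{O(\zeta N)}$. With (14), this gives $|N^{-1}\ln\mathcal V-\Psi|\le C\zeta$ whp. Since $\zeta$ is arbitrarily small, the theorem follows. $\square$

## 4. Examples

Both examples concern the simple perceptron $\mathcal I(y|\Delta)=\mathbf 1\{y\Delta>0\}$ with weights uniform on the sphere. The constraints are invariant under scaling, so taking $P$ standard Gaussian leaves $\mathcal V$ unchanged. Thus (A2) holds.

### 4.1. Independent patterns

A matrix with independent $\mathcal N(0,1/N)$ entries almost surely satisfies (A1), conditionally on its singular values. Its limiting spectrum is the Marchenko–Pastur law, for which the RS formula reduces to Gardner's [1, section 4.1]. The next result therefore includes the zero-margin case of the Shcherbina–Tirozzi theorem [4].

### 4.2. Rank deficient patterns

Let $c=\rho((0,\infty))$, and note that $c\le\alpha$. Let $\Phi$ be the standard normal distribution function, let $z\sim\mathcal N(0,1)$, and put $\sigma=\Phi'/\Phi$. For $\tau\ge0$ and $s>0$, define
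$$A(\tau)=-\mathbb E\sigma'(\sqrt\tau z),\qquad S(s)=\frac1\alpha\Big\langle\frac{s\lambda}{1+s\lambda}\Big\rangle,\qquad T(s)=\frac1\alpha\Big\langle\frac{s\lambda}{(1+s\lambda)^2}\Big\rangle .$$

**Corollary 6.** *Assume (A1) and $\alpha<2c$. The equations $\tau=S/T-1/(1-S)$ and $S=A(\tau)$ have a solution. At any solution, in probability,*
$$\frac1N\ln\mathcal V\to\alpha\,\mathbb E\ln\Phi(\sqrt\tau z)+\frac{\alpha\tau S}2-\frac\alpha2\ln(1-S)-\frac12\langle\ln(1+s\lambda)\rangle .$$

*Proof.* The Cauchy–Schwarz inequality and $c\le\alpha$ give $T\le S(1-S)$. So the first equation defines a continuous function $\tau(s)\ge0$. The function $-\sigma'$ takes values in $(0,1)$, with limits $1$ at $-\infty$ and $0$ at $+\infty$. Hence $A$ is continuous on $[0,\infty]$, takes values in $(0,1)$, and satisfies $A(\infty)=1/2$.

As $s\to0$ we have $S\to0$, so $S<A(\tau)$ for small $s$. As $s\to\infty$ we have $S\to c/\alpha$ and $T\to0$. If $c<\alpha$, then $A(\tau)\to1/2<c/\alpha$. If $c=\alpha$, then $S\to1>\max A$. In both cases the intermediate value theorem gives a solution.

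Given a solution, set
$$\bar a_1=1,\qquad\bar b_1=0,\qquad\bar a_2=s,\qquad\bar b_2=\frac{sS}T,$$
$$a_1=\frac{\alpha S}{1-\alpha S},\qquad b_1=\frac{\alpha S}{(1-\alpha S)^2},\qquad a_2=\frac{s(1-S)}S,\qquad b_2=\tau a_2 .$$
Then $\chi_1=1-\alpha S>0$ and $\chi_2=S/s$. Since $m_1(h)=\chi_1h$, equations (2) hold for $j=1$.

By symmetry we may take $y=1$. Then $m_2(h)=(x+\sigma(x))/\sqrt{a_2}$, where $x=h/\sqrt{a_2}\sim\mathcal N(0,\tau)$. The identity $\sigma'=-x\sigma-\sigma^2$ and Gaussian integration by parts give
$$\mathbb Em_2'=\frac{1-A}{a_2},\qquad\mathbb Em_2^2=\frac{\tau(1-A)+A}{a_2}.$$
For $j=2$, the first three members of (2) thus equal $S/s$, and the last three equal $(S/s)(\tau+S/(1-S))$. Theorem 1 applies, and substitution in (1) gives the stated limit. $\square$

As a check, orthonormal patterns give $\tau=0$ and the limit $-\alpha\ln2$, in agreement with the exact value $\mathcal V=2^{-p}$.

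The capacity itself needs neither section 3 nor any assumption on the nonzero singular values. The count below is that of Wendel and Cover [3]. We replace their induction by a bijection, using the nearest-point idea found in [21].

**Theorem 7.** *If $X$ has rank $r\ge1$, then*
$$\mathbb P(\mathcal V>0)=2^{-(p-1)}\sum_{i=0}^{r-1}\binom{p-1}i .$$
*In particular, if $r/N\to c$, this probability tends to $1$ for $\alpha<2c$ and to $0$ for $\alpha>2c$.*

*Proof.* The range of $X$ is a uniform $r$-dimensional subspace. Almost surely, any $r$ coordinate functions are linearly independent on it. By symmetry take $y_p=1$, and let $F=\{\Delta\in\operatorname{range}X:\Delta_p=1\}$. Let $\nabla_\mu$ be the gradient of $\Delta_\mu$ along $F$.

For $S\subset\{1,\dots,p-1\}$, the flat $F_S=\{\Delta\in F:\Delta_\mu=0\text{ for }\mu\in S\}$ is nonempty exactly when $|S|<r$. In that case the $\nabla_\mu$ with $\mu\in S$ are independent. Hence $\mathcal V>0$ exactly when the polyhedron
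$$\Pi_y=\{\Delta\in F:y_\mu\Delta_\mu\ge0\text{ for all }\mu\}$$
is nonempty, because the active inequalities at any of its points can be made strict simultaneously.

Choose $o\in F$, and write its projection on $F_S$ as $\Delta^S=o+\sum_{\mu\in S}u_\mu\nabla_\mu$. The numbers $u_\mu$ for $\mu\in S$, and $\Delta^S_\mu$ for $\mu\notin S$, are affine functions of $o$ that are not identically zero. For generic $o$, none of them vanishes.

By the Karush–Kuhn–Tucker conditions, $\Delta^S$ is the point of $\Pi_y$ nearest to $o$ exactly when $y$ is the vector of signs of these numbers. Conversely, every nonempty $\Pi_y$ has a unique nearest point, which is $\Delta^S$ for its own zero set $S$. The feasible labelings are thus in bijection with the sets $S$ of size less than $r$. The last assertion follows from the law of large numbers for the binomial distribution. $\square$

## 5. Summary

We proved the RS formula of Shinzato and Kabashima for log-concave perceptrons with bounded spectrum and Gaussian prior tails, wherever its saddle point exists. The key step is Lemma 2, which makes the conditional second moment match the square of the first on the exponential scale. For spherical weights the saddle point exists throughout $\alpha<2c$, and the capacity is $2c$. The predictions of [1] for binary weights and for replica symmetry breaking, and the convergence of the algorithm proposed there, are not addressed.

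## Appendix. Identification with the formula of Shinzato and Kabashima

In [1] the free energy is the extremum of
$$\begin{aligned}&F+q_w\partial_{\chi_w}F-q_u\partial_{\chi_u}F+\tfrac12\big[\hat\chi_w(\chi_w+q_w)-\hat q_w\chi_w\big]+\psi_w\\&\qquad+\tfrac\alpha2\big[\hat\chi_u(\chi_u-q_u)+\hat q_u\chi_u\big]+\alpha\psi_u .\end{aligned}$$
With $z,x$ independent standard Gaussians, its ingredients are
$$\psi_w=\mathbb E\ln\int P(w)e^{-\hat\chi_ww^2/2+\sqrt{\hat q_w}zw}dw,\qquad\psi_u=\mathbb E_{y,z}\ln\mathbb E_x\,\mathcal I\big(y\,|\sqrt{\hat\chi_u}\,x+\sqrt{\hat q_u}\,z\big),$$
$$F=\operatorname*{Extr}_{\Lambda_w,\Lambda_u}\Big\{\mathcal G+\frac{\Lambda_w\chi_w+\alpha\Lambda_u\chi_u}2\Big\}-\frac{\ln\chi_w+\alpha\ln\chi_u+1+\alpha}2,$$
$$\mathcal G=-\tfrac12\langle\ln(\Lambda_w\Lambda_u+\lambda)\rangle-\tfrac{\alpha-1}2\ln\Lambda_u .$$

We have $2\partial_{\chi_w}F=\Lambda_w-1/\chi_w$ and $2\partial_{\chi_u}F=\alpha(\Lambda_u-1/\chi_u)$. Impose the equations for $\Lambda_w,\Lambda_u$ by adding the Lagrange terms
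$$-\Gamma_w\big(\partial_{\Lambda_w}\mathcal G+\chi_w/2\big)+\Gamma_u\big(\partial_{\Lambda_u}\mathcal G+\alpha\chi_u/2\big).$$
For each subscript, stationarity in $q$ and $\chi$ gives $1/\chi=\Lambda+\hat\chi$ and $q=\chi^2(\Gamma+\hat q)$. Eliminating $q$ and $\chi$ leaves
$$\begin{aligned}&\mathcal G-\Gamma_w\partial_{\Lambda_w}\mathcal G+\Gamma_u\partial_{\Lambda_u}\mathcal G+\psi_w+\alpha\psi_u\\&\quad+\frac12\Big[\ln(\Lambda_w+\hat\chi_w)-\frac{\Gamma_w+\hat q_w}{\Lambda_w+\hat\chi_w}\Big]+\frac\alpha2\Big[\ln(\Lambda_u+\hat\chi_u)+\frac{\Gamma_u+\hat q_u}{\Lambda_u+\hat\chi_u}\Big].\end{aligned}$$

Now substitute
$$(a_1,b_1,\bar a_1,\bar b_1)=(\hat\chi_w,\hat q_w,\Lambda_w,\Gamma_w),\qquad(a_2,b_2,\bar a_2,\bar b_2)=\Big(\frac1{\hat\chi_u},\frac{\hat q_u}{\hat\chi_u^2},\frac1{\Lambda_u},\frac{\Gamma_u}{\Lambda_u^2}\Big).$$
Then $\psi_w=\mathbb E\phi_1$, and
$$\psi_u=\mathbb E\phi_2-\frac{b_2}{2a_2}+\frac12\ln\frac{a_2}{2\pi},\qquad\mathcal G=-\frac12\langle\ln\ell\rangle+\frac\alpha2\ln\bar a_2 .$$
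The two derivative terms become $-\sum_j\bar b_j\,\partial_{\bar a_j}\mathcal G$, and collecting terms gives (1). The stationarity equations of (1) are (2), because
$$\partial_{b_j}\mathbb E\phi_j=\tfrac12\mathbb Em_j',\qquad\partial_{a_j}\mathbb E\phi_j=-\tfrac12\mathbb E(m_j'+m_j^2).$$
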